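# Molecular Communication in Passive Media: Asymptotic Optimality of the Inverse Gaussian Channel and a 3/5-Power Law for Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study molecular timing channels in which the medium, as well as the code, can be chosen. Identical, non-interacting molecules with diffusion coefficient $D$ leave a single source and cross a distance at least $d$ in a time-invariant medium of any dimension and shape. Suppose the medium is passive (it obeys detailed balance) and each molecule is released with free energy at most $F$ thermal units. We show that the channel is then a degraded version of the additive inverse Gaussian noise channel with drift $FD/d$, up to total variation $O(F^{-1/4})$ per molecule. An analogous statement holds for driven media under a bound on dissipation. The proof rests on a convolution theorem for first arrival times, which is a distributional counterpart of the thermodynamic uncertainty relation. We then find the largest capacity per unit time of a passive medium at power $P$, with inter-symbol interference included and each molecule charged at least one thermal unit. As $P\to\infty$ it is $(\gamma+o(1))(D/d^2)^{2/5}P^{3/5}$, and uniform drift attains it. The constant $\gamma$ is given by a variational formula and lies between $0.67$ and $1.24$.

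## I. Introduction

A nanoscale transmitter can encode a message in the times at which it releases molecules. Srinivas, Adve and Eckford [1] showed that, under Brownian motion with uniform drift, this gives an additive inverse Gaussian noise (AIGN) channel. They observed that its quality depends on drift and diffusion jointly, and they left open the rate per unit time with indistinguishable molecules.

Uniform drift is only one way to move a molecule. A designer could use funnels, traps, parallel paths, or molecules with internal states. It is natural to ask whether any such design is better, and what rate a given supply of energy can support. Answering this requires a converse that holds for all media at once.

Earlier work falls into two groups. In the first, the transport mechanism is specified and its information rate is studied. The single-molecule AIGN capacity is known asymptotically [2], [3], and bounds and scaling laws are available for identical molecules [4]–[6]. Energy costs have been studied for reservoir transmitters [7], for particular media in linear response [8], and for drift assistance under a deadline [9].

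In the second group, the medium is general, but the quantity bounded is a variance or a large-deviation rate. The thermodynamic uncertainty relation [10] has first-passage versions. Gingrich and Horowitz [11] found an inverse Gaussian (IG) bound on the long-time rate function of first passages of steady-state currents. Pal, Reuveni and Rahav [12] proved $\mathrm{Var}(T)/(ET)^2\ge 1/(1+\Sigma/2)$ for absorption times of Markov chains with entropy production $\Sigma$. These are the results closest to ours. They do not bound capacity, because a delay can have large variance and very small entropy.

The main results, all for a single source, non-interacting molecules and a time-invariant medium, are as follows.

- Suppose that, with high probability, a molecule has not arrived by time $t$ and has dissipated at most $F$. If its mean dissipation is also at most $2F$, then for large $F$ its arrival time contains, approximately, an *independent* Gaussian summand of variance $2t^2/F$ (Theorem 1).
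- Every passive medium with free energy at most $F$ is asymptotically a degraded AIGN channel with Péclet number $F$. The same holds for driven media under a dissipation bound, and the value $F$ is asymptotically sharp (Theorem 2).
- Among passive media, we determine the best single-molecule capacity up to $o(1)$ as $F\to\infty$ (Theorem 3), and the best capacity per unit time up to a factor $1+o(1)$ as $P\to\infty$ (Theorem 4).

We borrow two main ideas. Perturbing a diffusion along its current velocity is the usual route to uncertainty relations through the Cramér–Rao inequality [13], [14]. Passing from Cramér–Rao to a convolution statement is Hájek's idea [15], and we use a Bayesian argument of the kind in [16]. The new step is an estimate, uniform over media, showing that the perturbed diffusions are close to a Gaussian shift family.

Section II defines the model. Section III proves the degradation theorem, and Section IV proves the capacity results. Section V discusses limitations and open problems.

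**Notation:** Logarithms are natural. $d_{TV}$ is total variation distance, with values in $[0,1]$, and $\mathrm{KL}$ is relative entropy. $H_b$ is the binary entropy. The function $g(x)=(1+x)\log(1+x)-x\log x$ is the largest entropy of a nonnegative integer variable with mean $x$. The letter $\kappa$ denotes an absolute constant that may change between occurrences. Energy is measured in units of Boltzmann's constant times temperature.

## II. System and Channel Model

A *medium* consists of three things:

1. A compact connected Riemannian manifold $\mathcal M$ without boundary, and a smooth vector field $b$. The position $\xi_t$ of a molecule is the diffusion with generator $D\Delta+b\cdot\nabla$.
2. A bounded probability density $p_0$, from which the release position is drawn.
3. A receiver $\mathcal R\subset\mathcal M$, the closure of a nonempty open set with smooth boundary, at distance at least $d$ from the support of $p_0$.

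No bound is placed on the dimension, volume or curvature of $\mathcal M$, or on $b$. Vessel walls can be represented by steep potentials, and internal states by extra coordinates. From now on, length is measured in units of $d$ and time in units of $d^2/D$, so that $d=D=1$.

Let $T$ be the first time that $\xi$ hits $\mathcal R$, and let $Z=\xi_T$. We write $\nu$ for the law of $(T,Z)$ and $\nu_x$ for the law of $(x+T,Z)$. The channel input $X$ is a finite multiset of release times $x_i$. The output is the multiset
$$Y=\{(x_i+T_i,Z_i)\},$$
where the pairs $(T_i,Z_i)$ are independent with law $\nu$. The receiver sees when and where each molecule arrives, but not which molecule it is.

The medium is *passive* if $b=\nabla\log\pi$ for a smooth positive probability density $\pi$, its equilibrium density. It has *free energy at most $F$* if
$$p_0\le e^F\pi. \tag{1}$$
The least such $F$ is the one-shot work needed to prepare $p_0$ from equilibrium [17].

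For an arbitrary medium, let $p_t$ be the density of $\xi_t$ with the receiver removed. Define the current velocity and the action by
$$u_t=b-\nabla\log p_t,\qquad A_t=\int_0^t|u_r(\xi_r)|^2\,dr .$$
Then $\partial_tp_t=-\mathrm{div}(p_tu_t)$, and $EA_t$ is the mean entropy production. The process $A_t$ is the entropic time of [18]. A medium is *$(F,\varepsilon)$-dissipative* if
$$EA_{1/F}\le 2F,\qquad \Pr(A_{1/F}>F)\le\varepsilon .$$

The reference channel is the AIGN channel of [1] with drift $v=F$ and Wiener variance $\sigma^2=2$, so that its Péclet number $vd/D$ is $F$. Its noise is $N_F\sim\mathrm{IG}(1/F,1/2)$, with mean $1/F$ and standard deviation
$$s=s_F=\sqrt2\,F^{-3/2}.$$
This channel has a point source and an unbounded medium. Our model realizes it approximately.

**Property 1 (Uniform drift).** For $F\ge1$,
$$d_{TV}\big(N_F,\mathcal N(1/F,s^2)\big)\le\kappa F^{-1/2}.$$
For all large $F$ there is a one-dimensional passive medium with free energy at most $F$, and uniform drift between source and receiver, whose arrival time is within $\kappa F^{-1/2}$ in total variation of a translate of $N_F$.

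The proof is in Appendix A. We also use two elementary facts about Gaussian laws. Changing the standard deviation by a factor $1+x$, with $|x|\le1/2$, moves the law by at most $\kappa|x|$ in total variation. Shifting $\mathcal N(0,s^2)$ by $x$ moves it by at most $|x|/s$.

## III. Degradation to the AIGN Channel

### A. A Convolution Theorem

**Theorem 1.** Let $F\ge1$, $t>0$ and $0<\varepsilon\le1/e$. Consider any medium with $EA_t\le2F$ and $\Pr(A_t>F)\le\varepsilon$. There is a random pair $(V,Z')$, with $V$ real, such that for an independent $G\sim\mathcal N(0,2t^2/F)$,
$$d_{TV}\big((T,Z),(G+V,Z')\big)\le\kappa\Big(F^{-1/4}+\big(\log\tfrac1\varepsilon\big)^{-1/2}\Big)+\Pr(T\le t).$$

*Proof:* We may assume $F\ge16$. The argument does not use the distance to the receiver, so we may also assume that $p_0$ is smooth and positive. To see this, replace $p_0$ by $p_{r_0}$ and $t$ by $t-r_0$. The hypotheses persist, the last term does not increase, and $\nu$ changes by at most $\frac12\|p_{r_0}-p_0\|_1$, which tends to $0$ with $r_0$.

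Put $a=F^{-1/4}$ and $t_1=t/(1+a)$. Let $\mathbb P$ be the law of $d\xi=b\,dr+\sqrt2\,dB$ on $[0,t_1]$, read in a parallel orthonormal frame along the path.

*Step 1: a Gaussian shift family.* Let $\zeta=t_1\wedge\inf\{r:A_r=F\}$. Adjoin an independent standard normal variable $\Gamma_0$, and set
$$\Gamma=\frac1{\sqrt2}\int_0^\zeta u_r(\xi_r)\cdot dB_r+\sqrt{\frac{F-A_\zeta}2}\;\Gamma_0 .$$
The first term has quadratic variation $A_\zeta/2$. Its exponential martingale shows that $\Gamma\sim\mathcal N(0,F/2)$ under $\mathbb P$. For real $\theta$, define
$$d\mathbb Q_\theta=\exp(\theta\Gamma-\theta^2F/4)\,d\mathbb P .$$
Under $\mathbb Q_\theta$ we have $\Gamma\sim\mathcal N(\theta F/2,F/2)$. The conditional law $\Pi(\Gamma,\cdot)$ of $\xi_{t_1}$ given $\Gamma$ does not depend on $\theta$. Also, $\mathrm{KL}(\mathbb Q_\theta\|\mathbb P)=\theta^2F/4$.

Integrating out $\Gamma_0$ and applying Girsanov's theorem shows that, under $\mathbb Q_\theta$, the path has drift $b+\theta u_r\mathbf 1_{r<\zeta}$. Let $q_\theta$ be the law of $\xi_{t_1}$ under $\mathbb Q_\theta$.

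*Step 2: the family simulates a change of time.* We claim that for $|\theta|\le a$,
$$d_{TV}\big(q_\theta,p_{(1+\theta)t_1}\big)\le\theta^2\sqrt{F/2}+\frac{\theta^2F/4+\log2}{\log(1/\varepsilon)}. \tag{2}$$

Let $\mathbb Q'_\theta$ be the path law with drift $b+\theta u_r$, without stopping. The path laws $\mathbb Q_\theta$ and $\mathbb Q'_\theta$ agree on $\{A_{t_1}\le F\}$, so their distance is at most $\mathbb Q_\theta(A_{t_1}>F)$. The entropy inequality
$$\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(\mathcal E))}$$
bounds this by the second term of (2).

Write $\tilde p_r=p_{(1+\theta)r}$ and $\tilde u_r=u_{(1+\theta)r}$. Let $\mathbb P_\theta$ be the path law with drift $b+\theta\tilde u_r$, started from $p_0$. Its marginals are $\tilde p_r$, because
$$\partial_r\tilde p=-(1+\theta)\,\mathrm{div}(\tilde p\tilde u)=\Delta\tilde p-\mathrm{div}\big(\tilde p(b+\theta\tilde u)\big).$$
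Since $\tilde u-u=-\nabla\log(\tilde p/p)$, Girsanov's theorem gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q'_\theta)=\frac{\theta^2}4\int_0^{t_1}J_r\,dr,\qquad J_r=\int\tilde p_r\Big|\nabla\log\frac{\tilde p_r}{p_r}\Big|^2 .$$
The two continuity equations give
$$\frac d{dr}\mathrm{KL}(\tilde p_r\|p_r)=\int\tilde p\,\big((1+\theta)\tilde u-u\big)\cdot\nabla\log\frac{\tilde p}p\le-\frac{J_r}2+\frac{\theta^2}2\int\tilde p\,|\tilde u|^2 .$$
This relative entropy starts at zero and stays nonnegative. Hence
$$\int_0^{t_1}J_r\,dr\le\frac{\theta^2}{1+\theta}\,EA_{(1+\theta)t_1}\le4\theta^2F .$$
Therefore $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q'_\theta)\le\theta^4F$, and Pinsker's inequality yields the first term of (2).

*Step 3: extracting the summand.* Let $\beta=\min\{F^{1/4},\sqrt{\log(1/\varepsilon)}\}\ge1$. Draw, in order,
$$\theta\sim\mathcal N(0,2\beta/F),\qquad\Gamma\sim\mathcal N(\theta F/2,F/2),\qquad y\sim\Pi(\Gamma,\cdot).$$
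Run a fresh molecule from $y$, let $(T',Z')$ be its arrival time and place, and put $T^*=(1+\theta)t_1+T'$.

Fix $|\theta|\le a$. If $y$ had law $p_{(1+\theta)t_1}$, then $(T^*,Z')$ would be distributed as the first visit of $\xi$ to $\mathcal R$ after time $(1+\theta)t_1\le t$. That visit equals $(T,Z)$ on $\{T>t\}$. The actual conditional law of $y$ is $q_\theta$. Averaging (2) over $\theta$, and using $\Pr(|\theta|>a)\le2\beta/\sqrt F$, we get
$$d_{TV}\big((T,Z),(T^*,Z')\big)\le\frac{4\beta}{\sqrt F}+\frac{\beta/2+\log2}{\log(1/\varepsilon)}+\Pr(T\le t)\le\frac\kappa\beta+\Pr(T\le t).$$

The pair $(\theta,\Gamma)$ is Gaussian. So $G_0=\theta-E[\theta\mid\Gamma]$ is Gaussian with variance $\frac2F\frac\beta{1+\beta}$ and is independent of $\Gamma$. It is therefore independent of $(\Gamma,T',Z')$. Now
$$T^*=t_1G_0+V,\qquad V=t_1\big(1+E[\theta\mid\Gamma]\big)+T' .$$
The variance of $t_1G_0$ is $(2t^2/F)(1+O(1/\beta))$. Replacing $t_1G_0$ by $G$ costs at most $\kappa/\beta$. ∎

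### B. Main Result

We need two further properties, both proved in Appendix B. The second is a pathwise form of the thermodynamic speed limit [19].

**Property 2 (Action in a passive medium).** If a passive medium has free energy at most $F$, where $F\ge1$, then for every $t$,
$$EA_t\le F,\qquad\Pr\big(A_t>F+2F^{3/4}\big)\le2e^{-\sqrt F/12}.$$

**Property 3 (Speed limit).** In any medium, for $F\ge1$, $0<\eta<1$ and $t=(1-\eta)^2/F$,
$$\Pr(T\le t)\le\Pr(A_t>F)+4e^{-\eta^2F/16}.$$

**Theorem 2.** Let $F\ge1$. In each of the following cases there is a random pair $(V,Z')$, independent of $N_F$, such that
$$d_{TV}\big((T,Z),(N_F+V,Z')\big)\le\epsilon_F .$$

(a) The medium is $(F,\varepsilon)$-dissipative with $0<\varepsilon\le1/e$, and $\epsilon_F=\kappa\big(F^{-1/4}+(\log\frac1\varepsilon)^{-1/2}\big)$.

(b) The medium is passive with free energy at most $F$, and $\epsilon_F=\kappa F^{-1/4}$.

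For fixed $0<\eta<1$, statement (b) fails with $N_{(1-\eta)F}$ in place of $N_F$, even if $\epsilon_F$ is only required to tend to zero.

*Proof:* We may assume that $F$ is large.

For (a), take $t=(1-F^{-1/4})^2/F$. Property 3 gives $\Pr(T\le t)\le\varepsilon+4e^{-\sqrt F/16}$. Theorem 1 then gives a Gaussian summand of variance $(1-F^{-1/4})^4s^2$. By Property 1, this summand is within $\kappa F^{-1/4}$ of $N_F-1/F$. Absorb the constant $1/F$ into $V$.

For (b), put $F'=F+2F^{3/4}$. By Property 2, the medium is $(F',2e^{-\sqrt F/12})$-dissipative, so (a) applies at $F'$. Since $s_{F'}/s_F=1+O(F^{-1/4})$, Property 1 shows that $N_{F'}$ is within $\kappa F^{-1/4}$ of a translate of $N_F$.

For the last claim, use the medium of Property 1, and let $G_1$ be standard normal. The arrival time falls in some interval of length $2s$ with probability $\Pr(|G_1|\le1)-o(1)$. For every independent $V$, the sum $N_{(1-\eta)F}+V$ falls in that interval with probability at most $\Pr(|G_1|\le(1-\eta)^{3/2})+o(1)$. ∎

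A receiver on the AIGN channel can thus simulate the other medium. It adds an independent copy of $V$ to each arrival time and attaches the mark $Z'$. This does not require knowing which molecule is which.

**Corollary.** Consider a medium as in Theorem 2 and a code with at most $M$ molecules per codeword. If the code has average error probability $P_e$ in that medium, then its optimal average error probability on the AIGN channel is at most $P_e+M\epsilon_F$.

## IV. Capacity Bounds

### A. Main Results

**Definition.** The single-molecule capacity $C_1(\nu,m)$ is the supremum of $I(X;X+T,Z)$ over release times $X\ge0$ with $EX\le m$. Let $I_n$ be the supremum of $I(X;Y)$ over inputs with at most $\rho n$ molecules, all released in $[0,n]$. The capacity per unit time is
$$C(\nu,\rho)=\limsup_{n\to\infty}I_n/n .$$

Appendix E shows that, for a passive medium, $C(\nu,\rho)$ is the largest rate of reliable communication. The definitions apply equally to delay laws on $\mathbb R$ without marks, and they are unchanged by translating the delay. Put $c(K)=C(\mathcal N(0,1),K)$. Rescaling time gives
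$$C(\mathcal N(0,s^2),\rho)=c(\rho s)/s. \tag{3}$$

Theorem 2 alone does not control capacity, since a rare but very precise arrival can carry much information. The next two properties exclude this. Call $\nu$ *$\Lambda$-regular* if $d_{TV}(\nu_x,\nu_{x'})\le\Lambda|x-x'|$ for all $x,x'$.

**Property 4 (Regularity).** If a passive medium has free energy at most $F$, where $F\ge1$, then $\nu$ is $(150/s)$-regular.

**Property 5 (Information bounds).** Let $\delta>0$.

(a) If $\nu$ is $\Lambda$-regular, some measure of mass at most $1+\Lambda\delta$ dominates $\nu_x$ for all $x\in[0,\delta]$.

(b) Suppose $\mathrm{KL}(\nu_x\|Q)\le\iota$ for some probability measure $Q$ and all $x\in[0,\delta]$. For inputs in $[0,n]$ with at most $\rho n$ molecules *on average*,
$$\limsup_{n\to\infty}\frac1n\sup I(X;Y)\le\frac{g(\rho\delta)}\delta+\rho\iota .$$
If $\nu$ is $\Lambda$-regular, one may take $\iota=\log(1+\Lambda\delta)$.

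(c) Suppose $\nu$ is $\Lambda$-regular and $d_{TV}(\nu,\nu')\le\epsilon$, where $0<\epsilon\le1/2$. With $\iota=\log((1+\Lambda\delta)/\epsilon)$,
$$C(\nu,\rho)\le C(\nu',\rho)+\rho H_b(\epsilon)+g(\epsilon\rho\delta)/\delta+\epsilon\rho\iota,$$
$$C_1(\nu,m)\le C_1(\nu',m)+H_b(\epsilon)+\epsilon g(m/\delta)+\epsilon\iota .$$

These are proved in Appendices C and D.

**Theorem 3.** Fix $m>0$. As $F\to\infty$, the supremum of $C_1(\nu,m)$ over passive media with free energy at most $F$ is
$$\frac32\log F+\log m+\frac12\log\frac e{4\pi}+o(1). \tag{4}$$
The uniform-drift medium of Property 1 attains (4).

*Proof:* By Theorem 2(b) and Property 1, $\nu$ is within $\epsilon=\kappa F^{-1/4}$ of a degraded version of $\mathcal N(0,s^2)$. Apply Property 4, Property 5(c) with $\delta=s$, and data processing. Uniformly over media,
$$C_1(\nu,m)\le C_1(\mathcal N(0,s^2),m)+O(F^{-1/4}\log F).$$
For the medium of Property 1, the reverse inequality follows from Property 5(c), with the Gaussian law as the regular one.

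It remains to evaluate the Gaussian channel. An exponential input gives output entropy $h(Y)\ge\log(em)$. For any input, compare $Y$ with the density proportional to $e^{-y/m}$ on $y\ge0$ and to $e^{y/\sqrt s}$ on $y<0$. This gives
$$h(Y)\le\log(m+\sqrt s)+1+s/m+\sqrt s .$$
So the Gaussian capacity is $\log(em)-\frac12\log(2\pi es^2)+o(1)$, which is (4). ∎

Expression (4) is the known high-velocity capacity of the AIGN channel [2], [3]. Theorem 3 shows that no passive medium improves on it.

We now impose a power constraint. Let $C^*(P)$ be the supremum of $C(\nu,\rho)$ over all $F\ge1$, all passive media with free energy at most $F$, and all $\rho$ with $\rho F\le P$. The condition $F\ge1$ prevents molecules from being free of charge.

We also consider charging only the mean free energy. Let $\bar C(P)$ be the supremum of $C(\nu,\rho)$ over passive media and release rates with $\rho\max\{1,\mathrm{KL}(p_0\|\pi)\}\le P$.

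**Theorem 4.** As $P\to\infty$,
$$C^*(P)=(\gamma+o(1))\,P^{3/5},\qquad\gamma=2^{-1/5}\sup_{K>0}\frac{c(K)}{K^{3/5}}. \tag{5}$$
The uniform-drift media of Property 1 attain (5). Moreover, $C^*(P)\le\bar C(P)\le\kappa P^{3/5}$ for all $P>0$.

*Proof:* Since $C$ increases with $\rho$, take $\rho=P/F$. Let $K=\rho s$, the number of molecules released per standard deviation of $N_F$. Then
$$K=\sqrt2\,PF^{-5/2},\qquad\frac1s=2^{-1/5}P^{3/5}K^{-3/5}. \tag{6}$$

*Extreme loads.* Properties 4 and 5(b), with $\delta=xs$, give
$$sC(\nu,\rho)\le K\log(1+150x)+g(Kx)/x .$$
For $K\le1$, take $x=1$; the bound is $O(K\log(e/K))$. For $K\ge1$, take $x=K^{-1/2}$; the bound is $O(\sqrt K\log(eK))$. By (6),
$$C(\nu,\rho)\le\kappa P^{3/5}\min\{K^{1/5},K^{-1/20}\}. \tag{7}$$
Thus loads outside a large enough compact interval $[K_0,K_1]\subset(0,\infty)$ give an arbitrarily small multiple of $P^{3/5}$.

*Moderate loads.* For $K\in[K_0,K_1]$, (6) shows that $F\to\infty$ uniformly as $P\to\infty$. Use Theorem 2(b), Properties 1 and 4, and Property 5(c) with $\delta=s$ and $\epsilon=\kappa F^{-1/4}$. With data processing and (3), these give
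$$sC(\nu,\rho)\le c(K)+KH_b(\epsilon)+g(\epsilon K)+\epsilon K\log(151/\epsilon)=c(K)+o(1),$$
uniformly over media and over $K\in[K_0,K_1]$. Together with (6) and (7), this proves the upper bound in (5).

*Achievability.* Fix $K$, choose $F$ by (6), and use the medium of Property 1 with $\rho=P/F$. Property 5(c), with the Gaussian law as the regular one, gives $sC(\nu,\rho)\ge c(K)-o(1)$. Taking the supremum over $K$ completes the proof of (5).

*Mean free energy.* Condition (1) implies $\mathrm{KL}(p_0\|\pi)\le F$, so $C^*\le\bar C$. For the upper bound, let $\bar F=\max\{1,\mathrm{KL}(p_0\|\pi)\}$. Give a molecule the level
$$j=\big\lceil\big(\log(p_0/\pi)(\xi_0)\big)_+\big\rceil,$$
and let $\alpha_j$ be the probability of level $j$. There are finitely many levels.

Since $x\log x\ge-1/e$, the mean level is at most $3\bar F$. The entropy of $(\alpha_j)$ is then at most $g(3\bar F)\le3\bar F$. The release density conditioned on level $j$ has free energy at most $F_j=j+\log(1/\alpha_j)$, and $\sum_j\alpha_jF_j\le6\bar F$.

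Group the levels into classes according to the least integer $i\ge0$ with $F_j\le2^i$. Condition (1) is preserved by mixing, so class $i$ has free energy at most $2^i$. Since $2^i\le1+2F_j$, class $i$ has probability at most $13\bar F2^{-i}$. Its molecules are therefore released at mean rate at most $13P2^{-i}$.

Split the input and output by class, as $(X_i)$ and $(Y_i)$. Given the $X_i$, the channels $X_i\to Y_i$ act independently. Hence $I(X;Y)\le\sum_iI(X_i;Y_i)$. Property 5(b) needs only a mean rate, so (7) bounds the $i$th term per unit time, with $13P$ in place of $P$ and with $K=13\sqrt2\,P2^{-5i/2}$. These loads form a geometric sequence. The sum of $\min\{K^{1/5},K^{-1/20}\}$ over them is bounded by an absolute constant, so $\bar C(P)\le\kappa P^{3/5}$. ∎

In physical units, with $P$ in thermal units per second,
$$C^*(P)\sim\gamma\,(D/d^2)^{2/5}P^{3/5}\quad\text{nats per second}.$$
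The proof also identifies the operating point. The energy per molecule is of order $(Pd^2/D)^{2/5}$, and the number of molecules per standard deviation of the delay is of order one.

### B. Numerical Bounds on the Constant

For a lower bound, release $M=\lfloor Kn\rfloor$ molecules at independent uniform times in $[0,n]$, through unit Gaussian noise. With labels, the mutual information is at least $M(\log n-\frac12\log2\pi e)$. Removing the labels loses at most $\log M!$. Hence
$$c(K)\ge K\log\frac{K_*}K,\qquad K_*=\sqrt{\frac e{2\pi}} .$$
Taking $K=K_*e^{-5/2}$ gives $\gamma\ge2^{-1/5}\frac5{2e}K_*^{2/5}>0.67$.

For an upper bound, use Property 5(b) with $Q=\mathcal N(\delta/2,1)$ and $\iota=\delta^2/8$. The inequality $H_b(p)\le2\log2\,\sqrt{p(1-p)}$ [20] gives
$$g(x)=(1+x)H_b\Big(\frac1{1+x}\Big)\le2\log2\,\sqrt x .$$
Therefore $c(K)\le K\delta^2/8+2\log2\,\sqrt{K/\delta}$. The choice $\delta=\frac32K^{-1/5}$ yields $c(K)\le1.414\,K^{3/5}$, so $\gamma<1.24$.

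## V. Discussion and Conclusions

*A Single Quality Measure:* The AIGN family has two parameters. Once the distance and diffusion coefficient are fixed, however, the free energy $F$ determines the best passive channel for large $F$. Geometry and internal states give no asymptotic gain over uniform drift.

*Driven Media:* Theorems 1 and 2(a) allow non-conservative drifts, such as shear flows. Theorems 3 and 4 are proved only for passive media, because Property 4 uses detailed balance. Whether the exponent $3/5$ holds for all driven media at a given mean entropy production is open. For a molecule carried by a flow, the action is also not the energy spent by the pump.

*Constants:* We have not evaluated $\gamma$ exactly. Formula (5) reduces that problem to identical molecules with Gaussian delays. For $\bar C(P)$ we have determined only the order of growth. The constant in Theorem 2 is not optimized, so we make no claim of accuracy at moderate $F$.

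*Scope of the Model:* Separate sources, or distinguishable species, give parallel channels and can increase the rate at the same total power. Time-varying fields supply an external clock, which invalidates Step 2 of Theorem 1. Interacting molecules, relays and feedback are also outside the model.

Within this model, the channel introduced in [1] is asymptotically the best available, and the power needed to communicate at a high rate $R$ grows as $R^{5/3}$.

## Appendix A: The Uniform-Drift Medium

We prove Property 1. Let $a=\sqrt{2/F}$. For $z>-1/a$, the density of $(N_F-1/F)/s$, divided by the standard normal density, is
$$(1+az)^{-3/2}\exp\frac{az^3}{2(1+az)} .$$
For $|az|\le1/2$, this ratio is at least $1-\kappa a(|z|+|z|^3)$. The normal probability of $|az|>1/2$ is at most $\kappa a$. Integrating the positive part of one minus the ratio against the normal law proves the first claim.

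For the second claim, put $F'=F-\log F-4$. Let $\mathcal M$ be a circle of length 4, with coordinate $y\in[-2,2]$. Choose a smooth potential $U\ge-F'-1$ with $U(y)=-F'y$ on $[-1,1]$, and let $\pi\propto e^{-U}$. Take $\mathcal R=[1,2]$, and let $p_0$ be uniform on $[-1/F',0]$. Then
$$p_0/\pi\le4F'e^{F'+2}\le e^F .$$

Except with probability at most $e^{1-F'}$, the molecule reaches $1$ before $-1$ and moves as Brownian motion with drift $F'$ until then. On the line, this passage time is $N_{F'}$ plus an independent nonnegative delay with mean at most $F'^{-2}$. By the first claim and the Gaussian shift bound, that delay changes the law by $O(F^{-1/2})$. Finally, $s_{F'}/s_F=1+O(F^{-1}\log F)$, so $N_{F'}$ is within $O(F^{-1/2})$ of a translate of $N_F$. ∎

## Appendix B: Action and Speed

On $[r_0,t]$, with $r_0>0$, the density $p_r$ is smooth and positive. The time reversal of $\xi$ on this interval is a diffusion with generator $\Delta+(b-2u_r)\cdot\nabla$ [21]. We argue on $[r_0,t]$, write $A$ for the action on that interval, and then let $r_0\to0$.

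*Proof of Property 2.* Let $\ell_r=\log(p_r/\pi)$. The maximum principle gives $\ell_r\le F$. Also
$$u=-\nabla\ell,\qquad\partial_r\ell=\Delta\ell+|\nabla\ell|^2+b\cdot\nabla\ell .$$
Itô's formula for the reversed process gives
$$\ell_{r_0}(\xi_{r_0})-\ell_t(\xi_t)=A+\bar M,$$
where $\bar M$ is the terminal value of a martingale with quadratic variation $2A$. Since $E\ell_t(\xi_t)=\mathrm{KL}(p_t\|\pi)\ge0$, we get $EA\le F$.

For $0<\alpha<1$, the identity $Ee^{-\alpha\bar M-\alpha^2A}=1$ gives
$$E\exp\big(\alpha(1-\alpha)A+\alpha\ell_t(\xi_t)\big)\le e^{\alpha F}.$$
Moreover, $\Pr(\ell_t(\xi_t)<-y)\le e^{-y}$. Hence, for $L>0$,
$$\Pr(A>L)\le e^{-y}+\exp\big(-\alpha(L-F-y)+\alpha^2L\big).$$
Choose $y=F^{3/4}$, $L=F+2y\le3F$ and $\alpha=y/(2L)$. Each term is then at most $e^{-\sqrt F/12}$. ∎

*Proof of Property 3.* Smoothing the distance to the source gives a smooth $\varphi$ with $|\nabla\varphi|\le1$, such that $\varphi\le\eta/16$ on the support of $p_0$ and $\varphi\ge1-\eta/16$ on $\mathcal R$.

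Subtract the backward Itô formula from the forward one, as in Lyons and Zheng [22]. For $r\in[r_0,t]$,
$$\varphi(\xi_r)-\varphi(\xi_{r_0})=\int_{r_0}^r u\cdot\nabla\varphi\,dr'+\tfrac12M_r-\tfrac12\big(\bar M_{t-r_0}-\bar M_{t-r}\big).$$
Here $M$ and $\bar M$ are forward and backward martingales starting at zero, each with quadratic variation at most $2t$.

Outside an event of probability at most $4e^{-\eta^2/(16t)}$, both martingales stay within $\eta/2$ of zero. If also $A_t\le F$, the integral is at most $\sqrt{tF}=1-\eta$, and the right side is at most $1-\eta/4$. On the other hand, $T\le t$ requires $\varphi$ to increase by at least $1-\eta/8$. Let $r_0\to0$ and use $t\le1/F$. ∎

## Appendix C: Regularity of the Arrival Law

We prove Property 4 using two published results.

- *Phragmén–Lindelöf bound* [23, Prop. 2.2]. Let $\Phi$ be analytic on $\mathrm{Re}\,z>0$, with $|\Phi|\le L$. If $|\Phi(t)|\le L'e^{-\omega/t}$ for all real $t>0$, where $\omega>0$ and $L'<\infty$, then $|\Phi(z)|\le Le^{-\omega\,\mathrm{Re}(1/z)}$.
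- *Sector theorem* [24]. For $1<q<\infty$, a symmetric sub-Markovian semigroup extends to an analytic contraction semigroup on $L^q$ in the sector $|\arg z|<\arccos|1-2/q|$.

Let $S_z$ be the semigroup of the diffusion killed on $\mathcal R$. It is symmetric on $L^2(\mathcal M\setminus\mathcal R,\pi)$. Put $w=p_0/\pi$. Since $\|w\|_1=1$ and $w\le e^F$, we have $\|w\|_q\le e^{F(1-1/q)}$.

Write $\nu(dt,dz)=f_t(dz)\,dt$. The boundary flux $f_t$ is smooth in $t>0$ by parabolic regularity. We bound $\int_0^\infty\|f_t'\|\,dt$, where $\|\cdot\|$ is the total mass norm on signed measures. Put $t_0=1/(6F)$.

*Early arrivals.* Let $\chi$ be continuous on $\partial\mathcal R$ with $|\chi|\le1$, and let $\tilde\chi(y)=E[\chi(Z)\mid\xi_0=y]$. The function
$$\Phi(z)=\int(w-S_zw)\,\tilde\chi\,d\pi$$
is analytic on $\mathrm{Re}\,z>0$ and bounded by $2e^{F/2}$. For real $t$, the Markov property gives $\Phi(t)=E[\chi(Z);T\le t]$.

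Take $\varphi$ as in Appendix B, with $\eta=1$. The process $\varphi(\xi_t)$ has bounded drift and quadratic variation at most $2t$, and it must increase by $7/8$ before arrival. So $\Pr(T\le t)\le L'e^{-1/(8t)}$, for some $L'$ depending on the medium. The Phragmén–Lindelöf bound removes this dependence:
$$|\Phi(z)|\le2\exp\big(F/2-\mathrm{Re}(1/z)/8\big).$$

On the circle $|z-t|=t/2$ we have $\mathrm{Re}(1/z)\ge2/(3t)$. Cauchy's estimate for $\Phi''(t)$, and the supremum over $\chi$, give
$$\|f'_t\|\le16\,t^{-2}e^{F/2-1/(12t)} .$$
Hence $\int_0^{t_0}\|f_t'\|\,dt\le192$. The same estimate for $\Phi'(t)$ shows that $\|f_t\|\to0$ as $t\to0$.

*Late arrivals.* For $t>t_0$, the measure $f'_t$ is the flux generated by the signed density $\pi\,\partial_tS_tw|_{t=t_0}$, started at time $t_0$. Splitting this density into its positive and negative parts gives
$$\int_{t_0}^\infty\|f'_t\|\,dt\le\big\|\partial_tS_tw|_{t=t_0}\big\|_1 .$$

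Choose $q$ with $1-1/q=1/(2F)$. The sector has half-angle $\arccos(1-1/F)$, whose sine is at least $F^{-1/2}$. It therefore contains the open disc with center $t_0$ and radius $t_0/\sqrt F$. On that disc,
$$\|S_zw\|_1\le\|S_zw\|_q\le\|w\|_q\le\sqrt e .$$
Cauchy's estimate bounds the late contribution by $\sqrt{eF}/t_0\le10F^{3/2}$.

Altogether, $\int_0^\infty\|f_t'\|\,dt\le202F^{3/2}$. Thus
$$d_{TV}(\nu_x,\nu_{x'})\le101F^{3/2}|x-x'|\le150|x-x'|/s .\qquad\blacksquare$$

## Appendix D: Information Bounds

We prove Property 5.

(a) For $0=x_0<\dots<x_k=\delta$, the least measure dominating all the $\nu_{x_i}$ is at most
$$\nu_{x_0}+\sum_{i\ge1}(\nu_{x_i}-\nu_{x_{i-1}})_+ ,$$
which has mass at most $1+\Lambda\delta$. Along dyadic partitions, these least measures increase to a limit. By regularity, the limit dominates $\nu_x$ for every $x\in[0,\delta]$.

(b) Divide $[0,n]$ into $J=\lceil n/\delta\rceil$ slots of length at most $\delta$. Let $\bar X$ record the number of releases in each slot. By concavity, $H(\bar X)\le Jg(\rho n/J)$.

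Given $\bar X$, reveal the identity of each arrival. The molecules then form independent channels, each with input in a known slot, and each carries at most $\iota$ nats. Thus
$$I(X;Y)\le H(\bar X)+I(X;Y\mid\bar X)\le Jg(\rho n/J)+\rho n\iota .$$
For a regular law, take $Q$ to be the measure from (a), normalized.

(c) Write
$$\nu=(1-\epsilon)\mu+\epsilon\sigma,\qquad\nu'=(1-\epsilon)\mu+\epsilon\sigma',$$
with probability measures $\mu,\sigma,\sigma'$. Since $\sigma\le\nu/\epsilon$, part (a) shows that $\sigma$ satisfies the hypothesis of (b) with the stated $\iota$.

Flag each molecule independently with probability $\epsilon$. Unflagged molecules use $\mu$ and produce the same output $Y_0$ in both channels. Flagged molecules, with release times $X_1$, produce $Y_1$ through $\sigma$ and, independently, $Y_1'$ through $\sigma'$. The two outputs are $Y=Y_0\cup Y_1$ and $Y'=Y_0\cup Y_1'$.

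To recover $Y_0$ from $Y'$, it suffices to know which points are flagged. This is a binary string of length at most $\rho n$, with at most $\epsilon\rho n$ ones on average. After padding with zeros, its entropy is at most $\rho nH_b(\epsilon)$. Also, $(X,Y_0)\to X_1\to Y_1$ is a Markov chain. Hence
$$I(X;Y)\le I(X;Y_0)+I(X;Y_1\mid Y_0)\le I(X;Y')+\rho nH_b(\epsilon)+I(X_1;Y_1).$$
Apply (b) to the last term, with mean rate $\epsilon\rho$.

For one molecule, let $I_\mu$ denote the mutual information under noise $\mu$, and similarly for the other laws. Revealing the flag gives
$$I_\nu\le(1-\epsilon)I_\mu+\epsilon I_\sigma,\qquad(1-\epsilon)I_\mu\le I_{\nu'}+H_b(\epsilon).$$
Conditioning on $\lfloor X/\delta\rfloor$ gives $I_\sigma\le g(m/\delta)+\iota$. ∎

## Appendix E: Operational Meaning of the Capacity

By Fano's inequality, no rate above $C(\nu,\rho)$ is achievable, even if the receiver waits forever.

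For the other direction, fix a passive medium. Choose arbitrarily large integers $n$, and inputs on $[0,n]$, with $I(X;Y)/n\to C(\nu,\rho)$. By Properties 4 and 5(a), one measure of mass $O(n)$ dominates $\nu_x$ for all $x\in[0,n]$. Taking products and summing over the number of molecules gives a measure of mass $e^L$, with $L=O(n\log n)$, that dominates every conditional law of $Y$.

The information density $i$ therefore satisfies $\Pr(i>L+y)\le e^{-y}$. It always satisfies $\Pr(i<-y)\le e^{-y}$. So its variance is $O(n^2\log^2n)$.

Use $n$ such blocks, each followed by an idle interval of length $\sqrt n$. Since $\mathcal M$ is compact and $\mathcal R$ has interior, $T$ has an exponential tail. With probability tending to one, none of the at most $\rho n^2$ molecules is delayed by more than $\sqrt n$. The receiver can then separate the blocks and observe $n$ independent uses of the block channel.

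The total information density has standard deviation $O(n^{3/2}\log n)$, while the total duration is $(1+o(1))n^2$. Chebyshev's inequality and Shannon's random-coding bound show that every rate below $C(\nu,\rho)$ is achievable with vanishing error probability. ∎
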